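# A complexity trichotomy for relational reasoning in the Region Connection Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a model of the Region Connection Calculus (RCC), quantifier-free formulas built from contact and the Boolean operations distinguish 56 basic relations between nonempty, non-universal regions. These refine the RCC11 relations and include Mormann's non-trivial hole relation. We classify all sets of unions of these relations that contain the eleven RCC11 relations. For each such set, and in every RCC model, network satisfaction is in P, NP-complete or PSPACE-complete, and an explicit finite test tells which. Eighteen of the basic relations are jointly tractable, although their networks can force the space to be cut into exponentially many pieces. Adding any one of the other 38 to RCC11 makes the problem PSPACE-complete. As a special case, unless P = NP, the RCC11 algebra has exactly one maximal tractable subclass containing its basic relations.

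## 1 Introduction

Qualitative spatial reasoning describes a scene by a network of binary constraints between regions, and its central task is to decide whether such a network has a solution. For the eight relations RCC8 of the Region Connection Calculus [10], this task is well understood. The composition table decides networks of basic relations [9], and arbitrary unions give an NP-complete problem [12]. Exactly three maximal tractable subclasses contain the basic relations [11].

The RCC8 table is not extensional, and Bennett, Isli and Cohn [1] proposed to repair this by refining the relations. Düntsch [2] brought in complementation and obtained RCC11. Düntsch, Schmidt and Winter [3] refined further to RCC25, and Mormann [8] split some of these relations by means of a *hole* relation. Li, Li and Ying [7] showed that refinement need not terminate. They also proved that the RCC11 table is the weak composition table of every RCC model, and they organized its computation by two *dual* operations. Tables and constraint solving for finer systems are studied in [4].

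This work leaves open what refinement does to the reasoning problem for which the tables were made. An upper bound comes from Wolter and Zakharyaschev [14] (see also [6]): RCC8 formulas over arbitrary Boolean terms have a PSPACE-complete satisfiability problem over connected spaces. Their constraints, however, can involve many regions at once. We know of no classification for binary systems that refine RCC11.

In this paper we give one. We consider all binary relations that have a quantifier-free definition from contact and the Boolean operations. Variables range over all elements of an RCC model other than 0 and 1, so regions need not be connected. The relations in question are the unions of 56 basic ones. For every set of them that contains the RCC11 relations, we show that network satisfaction is in P, NP-complete or PSPACE-complete, and we determine the case (Theorem 6.1).

The two boundaries have different causes. The problem is PSPACE-complete when the relations can force a hole, in the sense of Definition 3.1, and it is in NP otherwise. Within NP, it is tractable when every constraint arising during propagation has a suitable most permissive choice. The polynomial algorithm does not build a solution, which may be exponentially large. It relies on a description of the reachable states by acyclic digraphs.

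The reduction of regions to connected graphs is essentially that of [14], and the dual operations are those of [7]. Our questions about these graphs resemble the connectivity problems for Boolean formulas classified by Gopalan, Kolaitis, Maneva and Papadimitriou [5]. There the constraints restrict the vertices, and binary constraints are always tractable. Here they restrict the edges as well.

Section 2 introduces the 56 relations. Section 3 treats holes and PSPACE-hardness. Section 4 gives the polynomial algorithm, and Section 5 the matching NP-hardness results. Section 6 assembles the classification, and the last section lists some open questions.

## 2 Types of pairs of regions

### 2.1 RCC models and pictures

An *RCC model* [13] is a Boolean algebra with more than two elements, together with a reflexive and symmetric *contact* relation $\mathbf C$ on its nonzero elements, such that

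- (A1) $a\,\mathbf C\,(b\vee c)$ iff $a\,\mathbf C\,b$ or $a\,\mathbf C\,c$;
- (A2) $a\,\mathbf C\,a'$ for all $a\ne0,1$;
- (A3) for each $a\neq0,1$, some $b\ne 0,1$ is not in contact with $a$.

The regular closed subsets of $\mathbb R^d$ form an example. A *region* is an element other than 0 and 1. For a set $\Gamma$ of binary relations on regions, a *$\Gamma$-network* is a finite set of constraints $R(u,w)$ with $R\in\Gamma$. The problem $\mathrm{Sat}(\Gamma)$ asks whether some assignment of regions satisfies a given network. Constraints with $u=w$ can be checked at once, and we disregard them.

Let $V$ be a finite set of variables. A *literal* is a variable $v$ or its negation $\bar v$, and a *state* is an element of $\{0,1\}^V$. A *picture* is a connected undirected graph on a set of states, with a loop at each state, in which every variable takes both values. An edge *flips* the variables on which its ends differ. The other variables *stay* 0 or 1.

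An assignment of regions determines a graph as follows. The *cell* of a state is the meet of the literals true in it. The vertices are the states with nonzero cells, and adjacency is contact of cells.

**Lemma 2.1.** *In every RCC model, the graphs of assignments are exactly the pictures.*

*Proof.* The graph of an assignment is connected by (A1) and (A2), and so it is a picture.

Conversely, let $x_1,\dots,x_k$ be a walk through all edges of a picture. By (A3) there are regions $c_1,\dots,c_{k-1}$ such that $c_i$ is not in contact with $c_{i+1}'$. They increase strictly, because overlap implies contact and (A2) holds. Put $c_0=0$, $c_k=1$ and $r_i=c_i\wedge c_{i-1}'$. Then $r_i$ and $r_j$ are not in contact for $|i-j|>1$. Applying (A2) to $c_i$ therefore gives $r_i\,\mathbf C\,r_{i+1}$. Assign to $v$ the join of those $r_i$ with $x_i(v)=1$. ∎

So satisfiability of constraints on these graphs is independent of the model, and we regard solutions as pictures.

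A *type* is a picture on two variables. Its vertices are *corners* of the square $\{0,1\}^2$, and its edges other than loops are *sides* or *diagonals*. There are 2 types with two corners, 16 with three and 38 with four, hence 56 in all. By (A1), the type of a pair in a picture is the projection of the picture to that pair.

We identify a type with the relation of having that type. The unions of types are exactly the quantifier-free definable binary relations on regions, and we treat them as sets of types.

### 2.2 Tame and wild types

**Definition 2.1.** A type is *tame* if it has no diagonal or contains every side joining two of its corners. Otherwise it is *wild*. A solution is *tame* if all pairs of variables have tame types in it.

There are 18 tame types.

| Type | Edges | Number |
|---|---|---|
| $E^+,\ E^-$ | the diagonal 00–11, respectively 01–10 | 2 |
| $N_q$ | the two sides avoiding the corner $q$ | 4 |
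| $T_q$ | those of $N_q$ and the diagonal avoiding $q$ | 4 |
| $U_e$ | the three sides other than $e$ | 4 |
| $Q$ | the four sides | 1 |
| crossing types | the four sides and one or both diagonals | 3 |

The RCC11 relations are as follows.

- The identity $1'$ is $E^+$, and the complement relation $\mathbf{ECD}$ is $E^-$.
- $\mathbf{NTPP},\mathbf{NTPP}^\sim,\mathbf{DC},\mathbf{PODZ}$ are $N_{10},N_{01},N_{11},N_{00}$.
- $\mathbf{TPP},\mathbf{TPP}^\sim,\mathbf{ECN},\mathbf{PODY}$ consist of the three-corner types with a diagonal that omit $10,01,11,00$ respectively.
- $\mathbf{PON}$ consists of all four-corner types.

Proper parthood is $\mathbf{PP}=\mathbf{TPP}\cup\mathbf{NTPP}$. Mormann's non-trivial hole relation $\mathbf H'(a,b)$ says that $a\,\mathbf{ECN}\,b$ and that $a$ is not in contact with $(a\vee b)'$; see [7, Lemma 3.1]. It is the wild type 10–01–00.

Converse and the two duals of [7], which complement one argument, generate the eight symmetries of the square. Up to these symmetries, every wild type contains a hole.

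**Lemma 2.2.** *After a symmetry, every wild type contains the edges 00–11 and 00–10 and lacks the edge 10–11.*

*Proof.* Suppose not. Then, for each diagonal of the type, every other corner of the type is adjacent to both of its ends or to neither. Fix a diagonal. By connectedness, some corner $r$ is adjacent to both ends. Since the type is wild, there is a fourth corner $r'$ adjacent to neither. Then $rr'$ is a diagonal, and an end of the first diagonal is adjacent to $r$ but not to $r'$, a contradiction. ∎

### 2.3 Auxiliary constraints

**From now on, $\Gamma$ is a set of unions of types that contains the eleven RCC11 relations.**

Let $\Gamma^*$ be its closure under symmetries and intersections, including the universal relation. Since $\mathbf{ECD}$ names complements, networks may use relations of $\Gamma^*$ and may apply them to literals.

A picture *extends* $K$ if deleting its new variables maps it onto $K$. An extension preserves the types of old pairs.

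**Lemma 2.3.** *Each condition below can be imposed by RCC11 constraints with fresh variables. That is, every solution of the constraints satisfies the condition, and every picture satisfying the condition extends to a solution.*

1. *Some state makes all of a given set of literals true.*
2. *The type of $(u,w)$ contains a given side or diagonal.*
3. $u\,\mathbf{PP}\,w$.

*Proof.* (1) Require $z\,\mathbf{NTPP}\,\ell$ for each given literal $\ell$. To extend a picture, put $z=0$ on it and attach to a suitable state a copy with $z=1$.

(2) Let the edge be $qq'$, and require $z\,\mathbf{ECN}\,z'$. For each of the two literals $\ell$ true at $q$, require $z\,\mathbf{NTPP}\,\ell$ if $\ell$ is true at $q'$, and $z\,\mathbf{TPP}\,\ell$ otherwise. Treat $z'$ and $q'$ likewise. These constraints force the edge. Given an edge $xy$ over $qq'$, put $z=z'=0$ on the picture and add the path $(x,0,0),(x,1,0),(y,0,1),(y,0,0)$.

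(3) Require $u\,\mathbf{TPP}\,z$ and $z\,\mathbf{TPP}\,w$. To extend a picture, take the union of a copy with $z=u$ and a copy with $z=w$. The copies share the states where $u=w$. ∎

We call the last construction *inserting $z$ between $u$ and $w$*. It gives both $(u,z)$ and $(z,w)$ the type of $(u,w)$ with the diagonal 00–11 added.

**Lemma 2.4** (cf. [14]). *$\mathrm{Sat}(\Gamma)$ is in PSPACE.*

*Proof.* Guess an allowed type for each pair. Then guess a walk, one state at a time, whose projections stay in these types and traverse all their edges. Apply Savitch's theorem. ∎

## 3 Hole relations and polynomial space

**Definition 3.1.** $\Gamma$ *exposes a hole* if some $R\in\Gamma^*$ contains a wild type $G$ but no tame supergraph of $G$ with the same corners.

### 3.1 A system of rules

Take a quantified Boolean formula with a CNF matrix and variables $p_n,\dots,p_1$, listed from the outermost quantifier inwards. The *tokens* are the literals $p_i,\bar p_i$ and the *guards*. The guards are $g$, $g'$ and one $g_i$ for each existential $p_i$. Let $L_i$ consist of $g$, $g'$ and the tokens of index greater than $i$. For a clause $c$, let $B_c$ consist of all guards and the negations of the literals of $c$.

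For $S\subseteq L_0$, let $\Phi_0(S)$ say that $S$ contains no $B_c$. For $S\subseteq L_i$ with $i\ge1$, put

$$
\Phi_i(S)=\begin{cases}\Phi_{i-1}(S\cup\{p_i\})\wedge\Phi_{i-1}(S\cup\{\bar p_i\})&\text{if $p_i$ is universal,}\\ \Phi_{i-1}(S\cup\{g_i,p_i\})\vee\Phi_{i-1}(S\cup\{g_i,\bar p_i\})&\text{if $p_i$ is existential.}\end{cases}
$$

The formula is true iff $\Phi_n(\{g,g'\})$ holds. Moreover, $\Phi_i(S)$ holds whenever $S$ omits a guard of $L_i$, since that guard is never added later.

We now introduce variables on levels $0,\dots,n$. Level 0 has a variable $t_{c,s}$ for each clause $c$ and each $s\in B_c$. Level $i\geq1$ has two *families* of literals,
$$A_i=\{a_{i,s}:s\in L_i\},\qquad A_i'=\{b_{i,s}:s\in L_i\}.$$
If $p_i$ is existential, level $i$ has a further variable $h_i$, and we add $h_i$ to $A_i$ and $\bar h_i$ to $A_i'$. Level $i$ *holds* $S\subseteq L_i$ in a state if all its variables indexed by a token of $S$ are 1.

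Order each $B_c$ cyclically, with successor $s^+$. An edge is *legal* if it obeys the following rules.

- (R1) If a member of a family flips, no other member of that family stays 1.
- (R2) If $a_{i,s}$, $b_{i,s}$ or $h_i$ flips, then at both ends level $i-1$ holds $\{s,p_i\}$, $\{s,\bar p_i\}$ or $\{g_i\}$ respectively.
- (R3) If $t_{c,s}$ flips, then $t_{c,s^+}$ stays 0.

A legal edge is *coherent* if no two members of a family flip in opposite directions. Write $\mathbf 0$ for the all-zero state.

**Lemma 3.1.** *Let $\emptyset\ne S\subseteq L_i$.*

1. *If a legal path from $\mathbf 0$ ends with level $i$ holding $S$, then $\Phi_i(S)$ holds.*
2. *If $\Phi_i(S)$ holds, some coherent path from $\mathbf 0$ changes no level above $i$ and ends with level $i$ holding $S$.*

*Moreover, each variable flips alone on some edge of a coherent path from $\mathbf 0$.*

*Proof.* We use induction on $i$.

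(1) By (R3), the variables $t_{c,s}$ of one clause never all become 1. This settles level 0.

Let $p_i$ be universal, and consider the last edge that flips a member of $A_i$. Every $a_{i,s}$ with $s\in S$ is 1 after this edge, so by (R1) it flips on it. By (R2) and induction, $\Phi_{i-1}(S\cup\{p_i\})$ holds. The family $A'_i$ gives the other conjunct.

Let $p_i$ be existential. Then $h_i$ flips at some time, since otherwise (R1) keeps all $b_{i,s}$ at 0. Consider its last flip. If $h_i=1$ afterwards, no $a_{i,s}$ flips later. By (R1), all $a_{i,s}$ with $s\in S$ then flip together with $h_i$, and we get $\Phi_{i-1}(S\cup\{g_i,p_i\})$. If $h_i=0$ afterwards, the same argument for $A'_i$ gives the other disjunct.

(2) On level 0, choose $s\in B_c\setminus S$ for each $c$. Go round $B_c$ starting at $s^+$, raising the variables indexed by $S$ one at a time.

For $i\geq1$, consider a move on level $i$ that respects (R1) and coherence. Let $S'$ be the set that (R2) demands for it. If $\Phi_{i-1}(S')$ holds, the move can be carried out: follow the path that makes level $i-1$ hold $S'$, make the move, and retrace that path on the lower levels. Write $a_S$ and $b_S$ for the variables of the two families indexed by $S$. We use the following moves.

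- If $p_i$ is universal, raise $a_S$ at once, and then $b_S$ at once.
- If $p_i$ is existential and the first disjunct holds, raise $a_S$ together with $h_i$, and then raise $b_S$.
- If the second disjunct holds, raise $h_i$ alone, then raise $b_S$ while lowering $h_i$, and then raise $a_S$.

For each demanded set, $\Phi_{i-1}$ holds either by assumption or because the set omits a guard of $L_{i-1}$.

Finally, from $\mathbf 0$ we can flip any $t_{c,s}$, $a_{i,s}$ or $h_i$ alone. We can flip $b_{i,s}$ alone after raising $h_i$, if that variable exists. In each case the demanded set omits $g$ or $g'$. ∎

### 3.2 Imposing the rules by a hole

**Proposition 3.1.** *If $\Gamma$ exposes a hole, then $\mathrm{Sat}(\Gamma)$ is PSPACE-hard.*

*Proof.* Take $R$ and $G$ as in Definition 3.1, with $G$ maximal among the types in $R$ having the same corners. We can force a pair to have type $G$: impose $R$, the RCC11 relation containing $G$, and all edges of $G$ by Lemma 2.3. We may assume that $G$ has the form in Lemma 2.2.

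Rule (R1) is a conjunction of *weak* conditions on literals: if $u$ flips, $w$ does not stay 1. Rules (R2) and (R3) are conjunctions of *strong* conditions: if $u$ flips, $w$ stays 0. Build a network as follows.

- For a strong condition, take a fresh $w^+$. Impose $w\,\mathbf{NTPP}\,w^+$ and the weak condition for $(u,w^+)$.
- For a weak condition, take a fresh $d$. Impose $w\,\mathbf{PP}\,d$ and $G(d,u)$.
- By Lemma 2.3, require the state $\mathbf 0$ on the original variables, and a state in which level $n$ holds $\{g,g'\}$.

In a solution, the weak conditions hold because $G$ lacks 10–11. The strong ones hold because $w^+$ stays 1 on any edge with $w=1$ at an end. Since the solution is connected, Lemma 3.1(1) shows that the formula is true.

Conversely, suppose the formula is true. Start from the component of $\mathbf 0$ in the graph of coherent edges. By Lemma 3.1, it is a picture containing both required states. Put $w^+=w$ on its states. Replace each edge $xy$ by a path that first raises every $w^+$ to $\max(w(x),w(y))$, then moves from $x$ to $y$, and then restores $w^+=w$. This gives $w\,\mathbf{NTPP}\,w^+$.

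Each weak condition $(u,w)$ now holds. In addition, $u$ and $w$ never flip in opposite directions, and some edge $xy$ raises $u$ while $w$ stays 0.

Put $d=\max(u,w)$. Then $w\,\mathbf{PP}\,d$, and $(d,u)$ uses only 00–11, 00–10 and their loops. To obtain all of $G$, attach a copy of $G$ in which the corner $(\delta,0)$ is $x$ with $d=\delta$, and the corner $(\delta,1)$ is $y$ with $d=\delta$. This is an extension. It keeps $w\,\mathbf{PP}\,d$, because $w=0$ on the copy. Treating the weak conditions one after another gives a solution. ∎

### 3.3 Tame solutions

**Proposition 3.2.** *If $\Gamma$ does not expose a hole, every satisfiable $\Gamma$-network has a tame solution.*

*Proof.* Let $K$ be a solution. By substitution we may assume that no two variables are equal or complementary in $K$. The constraints on each pair then amount to one relation of $\Gamma^*$.

If the type of $(u,w)$ is tame, call it $G_{uw}$. Otherwise let $G_{uw}$ be an allowed tame supergraph with the same corners. Form the graph of all states and edges that project into every $G_{uw}$, and let $K'$ be its component containing $K$. We show that $K'$ projects onto each $G_{uw}$. Only pairs that are wild in $K$ need attention.

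Take an edge $xy$ of $K$ that flips such a pair. Let $F$ be the set of literals it raises, partially ordered by inclusion in $K$. For an up-set $D$ of $F$, let $x^D$ be $x$ with the literals of $D$ raised. Every projection of $x^D$ to a pair is a corner that occurs in $K$.

If two up-sets differ by one literal, their states are adjacent. Indeed, a pair inside $F$ has a tame $G$ with a diagonal, so the side needed is present. A pair not inside $F$ uses a loop or the same side as $xy$. Thus all $x^D$ lie in $K'$.

Let $\ell,m\in F$ belong to $u,w$. If they are comparable, then $G_{uw}$ is a triangle, and a maximal chain of up-sets realizes both its sides. Otherwise let $D$ consist of the literals strictly above $\ell$ or $m$. The four up-sets between $D$ and $D\cup\{\ell,m\}$ give a square in $K'$. Every diagonal of this square permitted by $G_{uw}$ is also an edge of $K'$. ∎

## 4 A polynomial algorithm

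### 4.1 Blocking and acyclic states

Suppose that for all distinct $u,w\in V$ and $c\in\{0,1\}$ it is specified whether $w=c$ *blocks* $u$. A state $x$ then defines a digraph on $V$, with an arc $u\to w$ when $w=x(w)$ blocks $u$. Call $x$ *acyclic* if this digraph has no directed cycle.

A *sink flip* changes the value of one variable with no outgoing arc. That variable remains a sink, and the arcs among the other variables are unchanged. So sink flips are reversible and preserve acyclicity.

**Lemma 4.1.**

1. *If every variable is flipped in some sequence of sink flips from $x$, then $x$ is acyclic.*
2. *If every variable is a sink in some acyclic state, then sink flips connect all acyclic states.*

*Proof.* (1) No variable on a cycle can be the first of that cycle to flip.

(2) We use induction on $|V|$. The hypothesis passes to subsets of $V$. Call $(v,c)$ *harmless* if $v=c$ blocks nothing, and let $\mathcal A(v,c)$ be the set of acyclic states with $v=c$. For harmless $(v,c)$, this set is a copy of the set of acyclic states on $V\setminus\{v\}$, so it is connected. These sets cover the acyclic states, because an acyclic digraph has a source.

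Resetting a variable to a harmless value preserves acyclicity. Hence $\mathcal A(v,c)$ and $\mathcal A(v',c')$ meet when both pairs are harmless and $v\neq v'$. If both values of $v$ are harmless, an acyclic state in which $v$ is a sink joins $\mathcal A(v,0)$ to $\mathcal A(v,1)$. ∎

Acyclic states can be found by *peeling*. Protect a set $P\subseteq V$, and prescribe values for some of the other variables. Repeatedly choose an unprotected variable with a value that blocks no remaining variable, using the prescribed value if there is one. Give it that value and remove it. Call the set $Z$ that finally remains the *core*.

**Lemma 4.2.**

1. *With the chosen values, the removed variables block nothing in $Z$ and lie on no cycle.*
2. *Let $x$ be acyclic and have the prescribed values. Let $W\supseteq P$ be a set with no arc leaving it at $x$. Then $Z\subseteq W$.*

*Proof.* (1) An arc into a removed variable comes from a variable removed earlier.

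(2) Otherwise take a source $z$ of the digraph of $x$ restricted to $Z\setminus W$. The value $x(z)$ blocks nothing in $Z$, so $z$ could be removed. ∎

In particular, we can test in polynomial time whether $u$ is a sink in some acyclic state with $w=c$. Protect $u$, prescribe $w=c$, and check whether the core is $\{u\}$. We write $Z(u,w)$ for the core when $u,w$ are protected and nothing is prescribed.

### 4.2 Good sets of types

The *skeleton* of a type consists of its corners and sides. A set of tame types has a *top* if the skeleton of one member contains the skeletons of all members. The top is that skeleton.

**Definition 4.1.** A nonempty set of tame types is *good* if

- it has a top, and
- in case the top is some $U_e$, the set contains neither $E^+$ nor $E^-$, and contains at most one type $T_q$.

Write ${\downarrow}G$ for the set of types that are subgraphs of $G$. Write $\Delta$ for the set of tame types containing the diagonal 00–11.

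**Definition 4.2.** $\mathcal F(\Gamma)$ is the least family of sets of tame types that contains $\Delta$ and the tame part of each member of $\Gamma^*$, is closed under symmetries and intersections, and obeys the following rule.

> (∗) Let $X=\emptyset$, or $X=\{T_q\}$ with $q$ an end of the side $e$. If the family has a member $R$ with $\{U_e\}\cup X\subseteq R\subseteq{\downarrow}U_e\cup X$, then it contains ${\downarrow}U_e\cup X$ and ${\downarrow}Q\cup X$.

**Example 4.1.** Let $\Gamma_0$ consist of the RCC11 relations and the 18 tame types. It does not expose a hole, since an RCC11 relation containing a wild type contains the complete graph on its corners.

Consider the singletons and all intersections of symmetric images of $\Delta$, ${\downarrow}U_e$, ${\downarrow}Q$ and the tame part of $\mathbf{PON}$. An intersection that uses no set ${\downarrow}G$ contains the complete graph. Any other intersection has no diagonals and is closed under unions of graphs. So all nonempty sets in this family are good, and (∗) adds nothing to it. Hence every nonempty member of $\mathcal F(\Gamma_0)$ is good.

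### 4.3 The propagation steps

In this subsection we assume that every nonempty member of $\mathcal F(\Gamma)$ is good.

For each pair of variables, the algorithm keeps a set $R_{uw}$ of tame types. Initially these are the tame types allowed by the network. A *solution* now means a picture whose types lie in these sets.

Call a set *small* if all its types omit a common corner. Nonempty small sets are good. We keep the invariant that each $R_{uw}$ is small or belongs to $\mathcal F(\Gamma)$. Intersections and symmetries preserve this property. The algorithm always applies the first of five steps that has an effect.

**Step 1.** Reject if some set is empty. If some set is $\{E^+\}$ or $\{E^-\}$, eliminate one of its variables by substitution, intersecting the sets concerned.

From here on, each top is $N_q$, $U_e$ or $Q$. For literals, write $\ell<m$ if the top of $(\ell,m)$ is $N_{10}$.

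**Step 2.** If $\ell<m<k$, delete the types with corner 10 from the set for $(\ell,k)$.

Here $\ell$ and $k$ belong to different variables, since a top omits at most one corner. The resulting set is small. Once Steps 1 and 2 have no effect, $<$ is a strict partial order.

Say that $w=c$ blocks $u$ if the top of $(u,w)$ lacks the side on which $u$ flips and $w$ stays $c$. We use two more relations between literals of different variables.

- $\ell\lhd m$ means that $m=0$ blocks $\ell$, or that $\ell=1$ blocks $m$.
- $\ell\leadsto m$ means that every type with a diagonal in the set for $(\ell,m)$ omits the corner 10.

**Lemma 4.3.** *Suppose Steps 1 and 2 have no effect. Let $xy$ be an edge of a solution $K$, and let $F$ be the set of literals it raises.*

1. *If $\ell,m\in F$ and $\ell\lhd m$, then $\ell\le m$ throughout $K$ and $\ell\leadsto m$. Moreover, either $\ell<m$, or $(\ell,m)$ has some top $U_e$ and has type $T_{10}$ in $K$.*
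2. *The relation $\lhd$ has no cycle in $F$. The states $x,y$ are acyclic and are joined by sink flips of the literals in $F$.*
3. *If $xy$ flips $u$ and $w$, it flips all of $Z=Z(u,w)$. Between literals on $Z$, $\leadsto$ implies inclusion in $K$. Each member of $F$ on $Z\setminus\{u,w\}$ lies on a directed $\lhd$-path between the members on $u$ and $w$, using only members of $F$ on $Z$.*

*Proof.* (1) The type of $(\ell,m)$ contains 00–11 and lacks a side at 10. Being tame, it omits 10. The top is not $Q$. If the top is $N_q$, then $q$ is an end of the missing side, so $q=10$. If the top is $U_e$, goodness leaves only one type with a diagonal, which must be $T_{10}$.

(2) On a cycle all literals would be equal in $K$. By (1) it would be a cycle of $<$, which is impossible.

Raise the literals of $F$ one at a time, with $m$ before $\ell$ whenever $\ell\lhd m$. Each move is a sink flip, since the variables that stay fixed on $xy$ block no member of $F$. This applies to every edge of $K$, so Lemma 4.1(1) shows that all states of $K$ are acyclic.

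(3) The first claim is Lemma 4.2(2), with $W$ the set of flipped variables. Thus every pair in $Z$ has a diagonal in $K$, which gives the second claim. Both values of a variable in $Z\setminus\{u,w\}$ block something in $Z$. Hence its literal in $F$ has a $\lhd$-predecessor and a $\lhd$-successor among the members of $F$ on $Z$. Follow these in both directions and use (2). ∎

Call the current network *mixed* if some set has a top $U_e$ and contains a type with a diagonal. We note which sets are available in $\mathcal F(\Gamma)$.

- If some set has a top $U_e$, intersecting it with $\mathbf{PON}$ gives $\{U_e\}$. By (∗) and symmetry, ${\downarrow}Q$ and every ${\downarrow}U_e$ are available.
- If the network is mixed, then every ${\downarrow}Q\cup\{T_q\}$ is available too, and so is every ${\downarrow}U_e\cup\{T_q\}$ with $q$ an end of $e$.

**Step 3.** Let $(u,w)$ have top $Q$, and suppose $Z=Z(u,w)\ne\{u,w\}$. If the network is mixed and there is a $\leadsto$-path on $Z$ from a literal $\ell$ of $u$ to a literal $m$ of $w$, choose one and put $X=\{T_q\}$, where $q$ is the corner with $\ell=1$ and $m=0$. Otherwise put $X=\emptyset$. Intersect $R_{uw}$ with ${\downarrow}Q\cup X$.

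To preserve the invariant, we must show that some top is a $U_e$. Suppose not. Then every literal on $Z\setminus\{u,w\}$ has a $<$-larger literal on $Z$. Take $z\in Z\setminus\{u,w\}$. Going upwards gives $z<\ell$ and $\bar z<m$ for literals $\ell,m$ on $\{u,w\}$. Hence $\bar m<z<\ell$, contradicting the top $Q$.

No solution is lost. Suppose $(u,w)$ has a diagonal in $K$, and take a $\lhd$-path from Lemma 4.3(3). Its links cannot all belong to $<$, because the top is $Q$. By Lemma 4.3(1), the network is mixed and the path gives a proper inclusion in $K$. So the type of $(u,w)$ is a triangle, and a $\leadsto$-path exists. (Complementing its literals reverses its direction if necessary.) Any such path gives an inclusion in $K$, so the triangle is the chosen $T_q$.

**Step 4.** If a side $e$ of the top of $(u,w)$ is not the projection of a sink flip between acyclic states, delete from $R_{uw}$ all types containing $e$.

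No solution is lost, by Lemma 4.3(2). We check the invariant. If the top is $N_q$, the result is small. If the top is $Q$, then $Z(u,w)\neq\{u,w\}$, since otherwise Lemma 4.2(1) realizes all four sides. So Step 3 has already been applied to this pair.

For a top $Q$, and by goodness also for a top $U_{e'}$, we thus have $R_{uw}\subseteq{\downarrow}Q\cup X$. Here $X$ is empty, or it is one triangle and the network is mixed. Some top has three sides in either case. The deletion is therefore an intersection with an available set ${\downarrow}U_e$ or ${\downarrow}U_e\cup\{T_q\}$.

**Step 5.** Let $\ell<m$ be literals of $u,w$, and suppose their set does not contain $N_{10}$. Let $F$ consist of $\ell$, $m$ and all literals on $\leadsto$-paths from $\ell$ to $m$ on $Z(u,w)$. Reject unless $F$ has exactly one literal of each variable in $Z(u,w)$. Otherwise intersect the set for each pair of members of $F$ with $\Delta$.

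Every solution has an edge raising both $\ell$ and $m$. We claim that $F$ is exactly the set of literals on $Z(u,w)$ that this edge raises. A member of $F$ lies between $\ell$ and $m$ in the solution, so it is raised. Conversely, any other raised literal on $Z(u,w)$ lies on a $\lhd$-path between $\ell$ and $m$. That path runs from $\ell$ to $m$, because $\ell\lhd m$ and there is no cycle. Hence Step 5 loses no solution.

**Proposition 4.1.** *If every nonempty member of $\mathcal F(\Gamma)$ is good, one can decide in polynomial time whether a $\Gamma$-network has a tame solution.*

*Proof.* Each step takes polynomial time, and each effective step rejects or removes a variable or a type. It remains to find a solution when no step has an effect. We may assume that at least two variables remain.

For each pair choose $G_{uw}\in R_{uw}$ whose skeleton is the top, preferring $N_q$ to $T_q$. Let $K$ be the graph of acyclic states and sink flips. An acyclic state cannot project to a corner missing from a top, since that would give a cycle of length two. By Step 4, $K$ projects onto every top. Every variable is therefore a sink somewhere, and $K$ is connected by Lemma 4.1(2). We now add the diagonals.

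Suppose $G_{uw}$ is a crossing type. Then $Z(u,w)=\{u,w\}$ by Step 3. The values chosen in peeling give a square in $K$, and we add the diagonals of this square that $G_{uw}$ requires.

Suppose $G_{uw}$ is a triangle, and take $F$ from Step 5. Add the edge that raises $F$ while all other variables keep the values chosen in peeling. Each pair in $F$ has a chosen type in $\Delta$. Hence $\lhd$ implies $<$ on $F$, and both ends of the edge are acyclic by Lemma 4.2(1).

Every added edge projects into every chosen type, again by Lemma 4.2(1). The resulting picture has exactly the types $G_{uw}$. ∎

**Example 4.2.** The classical Chinese rings puzzle gives a $\Gamma_0$-network with only large solutions. Take variables $r_1,\dots,r_n$. For $j<i$, impose the three-sided type that lets $r_i$ flip only while $r_j$ stays 1 if $j=i-1$, and only while $r_j$ stays 0 otherwise. Require the states $0\cdots00$ and $0\cdots01$.

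All states are acyclic, and Lemma 4.1 connects them. Each state has at most two sinks, and the two required states have one. So the sink flips form a path between these two states, and this path is the only solution on $r_1,\dots,r_n$. All $2^n$ cells must be nonzero.

## 5 NP-hard sets of relations

Throughout this section, $\Gamma$ does not expose a hole.

### 5.1 Expressible sets

A set $S$ of tame types is *expressible* if some $\Gamma$-network on $u,w$ and fresh variables has two properties.

- In each tame solution, the type of $(u,w)$ lies in $S$.
- Every picture in which the type of $(u,w)$ lies in $S$ extends to a solution.

Expressible sets are closed under symmetries and intersections, and they may be used in expressing further sets.

**Lemma 5.1.** *Rule (∗) preserves expressibility. Hence every member of $\mathcal F(\Gamma)$ is expressible.*

*Proof.* The set $\Delta$ is expressible by Lemma 2.3, so only the first claim needs proof. We may assume that $e$ is 00–10 and $q=10$. We show that $S={\downarrow}U_e\cup X$ and ${\downarrow}Q\cup X$ are expressed respectively by
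$$R(u,z),\ \ z\,\mathbf{PP}\,w\qquad\text{and}\qquad S(u,z),\ \ S(\bar w,\bar z).$$

In the first network, either $u$ flips only while $z$ and $w$ stay 1, or $X=\{T_{10}\}$ and $u$ is a proper part of $w$. In the second, an edge flipping $u$ and $w$ must flip $z$. Then both constrained pairs have type $T_{10}$, and so does $(u,w)$.

Now take a picture with an admissible type on $(u,w)$. If that type is $T_{10}$, insert $z$ between $u$ and $w$. Otherwise put $z=0$ and replace every edge $xy$ that flips $u$ by the path $(x,0),(x,1),(y,1),(y,0)$. Then $(u,z)$ has type $U_e$, and $w$ flips only while $z$ stays 0. If the type of $(u,w)$ lies in ${\downarrow}U_e$, we also have $z\,\mathbf{PP}\,w$. ∎

### 5.2 Two reductions

We reduce from 3SAT with three distinct variables in each clause. The networks may use expressible sets and the conditions of Lemma 2.3. By Proposition 3.2, it suffices that a satisfying assignment yields a solution and that a tame solution yields a satisfying assignment. In a *product* of pictures, each edge moves in just one factor.

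**Lemma 5.2.** *Suppose a nonempty expressible set $R$ has no top and no four-corner type. Then $\mathrm{Sat}(\Gamma)$ is NP-hard.*

*Proof.* The corners occurring in $R$ do not all occur in one member. Take a minimal set of them contained in no member. It has two distinct elements $q_1,q_2$. Impose $R$ and its other corners, and call this network a *fork*. No tame solution of a fork has both $q_1$ and $q_2$, but for each $j$ some solution $G_j$ has $q_j$.

Call a pair of literals $(a,b)$ *open* if some state has $a=0$ and $b=1$. Describe $q_j$ by such a pair $(a_j,b_j)$. If $q_1,q_2$ agree in a coordinate, choose $a_1=a_2$. If they are opposite, choose $a_1=b_2$ and $a_2=b_1$. In both cases each $G_j$ has a *rest* state, where $a_1=a_2=0$.

A *clause component* consists of two forks, the second written with primes, and the constraint $a_1'\,\mathbf{NTPP}\,b_1$. Its three distinguished pairs are
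$$(a_2,b_2),\qquad(a_2',b_2'),\qquad(a_1,b_1').$$
If the first two are open, then $b_1'\le a_1'\le b_1\le a_1$, so the third is not.

Any two can be opened. Take the product of $G_2$ and $G_2$, of $G_2$ and $G_1$, or of $G_1$ and $G_2$, and delete the states with $a_1'=1$ and $b_1=0$. What remains is connected, because the first fork moves freely when $a_1'=0$ and the second moves freely when $b_1=1$. It contains the state with both forks at rest. The three products open respectively the first and second pairs, the first and third, and the second and third.

Take one fork for each propositional variable, with one pair for each of its two literals. Take one clause component for each clause. Link its $k$-th pair $(a^*,b^*)$ to the pair $(a,b)$ of the $k$-th literal of the clause, by requiring $a\,\mathbf{DC}\,a^*$ and a state with $b=b^*=1$.

In a tame solution, one pair of each link is open. So every clause has a literal whose pair is open, and no variable has two. This gives a satisfying assignment.

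Conversely, given a satisfying assignment, open the pairs of the true literals. In each clause component, leave out the pair linked to one true literal and open the other two. Start from the state with everything at rest, and attach the picture of each component with all other components at rest.

For each link, move the component with an open pair to a state witnessing this, and attach there the picture of the other component. This provides a state with $b=b^*=1$. Two components share at most one link, and no edge moves two components. Hence all $\mathbf{DC}$ constraints hold. ∎

A *switch* is a network with two pairs of literals $(u^1,w^1),(u^2,w^2)$ and two solutions $K^1,K^2$ such that

- for each $j$, both solutions have a state with $u^j=w^j=0$;
- $K^j$ has an edge that flips $u^j$ while $w^j$ stays 0;
- no tame solution has such an edge for both $j=1$ and $j=2$.

**Lemma 5.3.** *If some $\{U_e\}$ is expressible and a switch exists, then $\mathrm{Sat}(\Gamma)$ is NP-hard.*

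*Proof.* By Lemma 5.1, we can require one literal to flip only while another stays 1. Take a switch for each propositional variable, with one pair for each of its literals.

For a clause with pairs $(u_j,w_j)$, where $j=1,2,3$ is read cyclically, take fresh variables $c_1,c_2,c_3$. Require that

- $c_j$ flips only while $u_j$ stays 1;
- $w_j$ flips only while $c_{j+1}$ stays 0;
- some state has $c_j=1$ and $u_j=w_j=0$ for all $j$.

In a tame solution, follow a path from this state to the first edge that flips one of these nine literals. It can flip no $c_j$ and no $w_j$. So it flips some $u_j$ while $w_j$ stays 0. The propositional literals whose pairs have such an edge are consistent and satisfy every clause.

Conversely, take the product of the solutions selected by a satisfying assignment, with all the fresh variables 0. Consider a clause, numbered cyclically so that its first literal is true. Choose the required state so that the first switch can raise $u_1$ while $w_1$ stays 0.

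Join this state to the product by the following path. Raise $u_1$ and lower $c_1$. The third switch is now free, so move it until $u_3=1$ and lower $c_3$. Then move the second switch until $u_2=1$ and lower $c_2$. Adding such a path for each clause gives a solution. ∎

**Proposition 5.1.** *If $\Gamma$ does not expose a hole and some nonempty $R\in\mathcal F(\Gamma)$ is not good, then $\mathrm{Sat}(\Gamma)$ is NP-hard.*

*Proof.* By Lemma 5.1, $R$ is expressible. There are three cases.

*Case I: $R$ has no top.* Then no member has all four sides. By Lemma 5.2 we may assume that some $U_e$ lies in $R$. Imposing its sides expresses $\{U_e\}$. Some member contains $e$, since $U_e$ is not a top.

Take a minimal set $M$ of sides contained in no member of $R$. It includes $e$ and another side $f$. Impose $R$ and the sides in $M\setminus\{e,f\}$. No tame solution has both $e$ and $f$. The solution $U_e$ has $f$, and by minimality some solution $G$ has $e$. Since $G$ has at least three corners, each of $e,f$ has an end lying in both solutions. This is a switch, and Lemma 5.3 applies.

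In the remaining cases $R$ has top $U_e$. We may assume that $e$ is 00–10. Intersection with $\mathbf{PON}$ expresses $\{U_e\}$.

*Case II: $R$ contains $E^+$ or $E^-$.* Complementing the first argument if necessary, assume $E^+\in R$. Impose
$$R(h,a'),\ R(a',a),\ R(a,h),\qquad R(\bar h,b'),\ R(b',b),\ R(b,\bar h),$$
and require a state with $a=a'=b=b'=0$. We claim that this is a switch for the pairs $(h,a)$ and $(\bar h,b)$.

Suppose $h=0$ at the required state of a tame solution. On a path from that state, the first edge flipping one of $h,a',a$ raises all three. Tameness gives $h\le a'\le a\le h$, so $h$ never flips while $a$ stays 0. If $h=1$ at that state, we get $\bar h=b$ in the same way.

For $K^1$, put $b=b'=\bar h$ and let $(h,a',a)$ range over the seven nonzero triples. Allow $h$ to flip alone when $a'=1$, $a'$ when $a=1$, and $a$ when $h=1$. This graph is a tree, and it gives the first three constrained pairs the type $U_e$. It contains the required state $100$ and the edge $010$–$110$. Define $K^2$ symmetrically. The three conditions for a switch hold, and Lemma 5.3 applies.

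*Case III: $R$ contains neither $E^+$ nor $E^-$, but contains $T_{10}$ and $T_{00}$.* Impose $R(u,z)$, $R(w,\bar z)$ and $\Delta(u,w)$. An edge raising $u$ and $w$ must flip $z$. If it raises $z$, tameness puts $z$ strictly above $u$ and strictly below $w$. If it lowers $z$, then $\bar z$ lies strictly above $w$ and strictly below $u$.

So $(u,w)$ has type $T_{10}$ or $T_{01}$. Pictures with either type extend to solutions, by inserting $z$ or $\bar z$. Thus $\{T_{10},T_{01}\}$ is expressible, and Lemma 5.2 applies. ∎

## 6 The classification

**Theorem 6.1.** *Let $\Gamma$ be a set of unions of types that contains the eleven RCC11 relations. In every RCC model, the following hold.*

1. *If $\Gamma$ exposes a hole, then $\mathrm{Sat}(\Gamma)$ is PSPACE-complete.*
2. *If $\Gamma$ does not expose a hole and every nonempty member of $\mathcal F(\Gamma)$ is good, then $\mathrm{Sat}(\Gamma)$ is in P.*
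3. *In all other cases, $\mathrm{Sat}(\Gamma)$ is NP-complete.*

*Proof.* Part (1) is Lemma 2.4 with Proposition 3.1. Part (2) follows from Propositions 3.2 and 4.1. In part (3), hardness is Proposition 5.1. For membership in NP, guess an allowed tame type for every pair, as Proposition 3.2 permits. Then test the resulting $\Gamma_0$-network by Example 4.1 and Proposition 4.1. ∎

Both $\Gamma^*$ and $\mathcal F(\Gamma)$ are closures inside fixed finite sets, so the case can be computed from $\Gamma$.

**Corollary 6.1.** *Add any set of types to the RCC11 relations. The satisfaction problem is in P if all added types are tame, and it is PSPACE-complete otherwise.*

*Proof.* The first case is covered by Example 4.1. A single wild type exposes a hole. ∎

**Corollary 6.2.** *Let $\mathcal M$ consist of the unions of RCC11 relations that contain $\mathbf{PON}$ or are contained in a symmetric image of $1'\cup\mathbf{PP}$. Let $\Gamma$ be a set of unions of RCC11 relations containing the basic ones. Then $\mathrm{Sat}(\Gamma)$ is in P if $\Gamma\subseteq\mathcal M$, and it is NP-complete otherwise.*

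*Proof.* The members of $\Gamma^*$ are unions of RCC11 relations, so no hole is exposed.

Suppose $\Gamma\subseteq\mathcal M$. Each generator of $\mathcal F(\Gamma)$ is small or contains the complete graph. Symmetries and intersections preserve this property, and (∗) applies to no such set. Hence all nonempty members are good. On the other hand, the tame part of a union outside $\mathcal M$ has no top. ∎

The class $\mathcal M$ has $2^{10}+27=1051$ members, counting the empty relation.

**Corollary 6.3.** *Let $\mathcal R$ be any finite partition of the pairs of regions of an RCC model. Suppose that the RCC11 relations and $\mathbf H'\cup\mathbf H'^{\sim}$ are unions of its members. Unless NP = PSPACE, satisfiability of networks that assign one member of $\mathcal R$ to every pair is not in NP. In particular, under this assumption, no composition table decides it.*

*Proof.* The relation $\mathbf H'\cup\mathbf H'^\sim$ has no tame member, so together with RCC11 it exposes a hole. A network over these relations is satisfiable iff some choice of members of $\mathcal R$ refining it is satisfiable. An NP test for such choices would therefore put a PSPACE-complete problem in NP. ∎

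Mormann showed that $\mathbf H'\cup\mathbf H'^\sim$ is the RCC25 relation $\mathbf{ECNB}$; see [7, Lemma 3.1]. Corollary 6.3 therefore applies to RCC25 and to all its finite refinements.

## 7 Summary and outlook

We have determined the complexity of network satisfaction for every set of quantifier-free definable binary relations that contains RCC11. The answer is the same in all RCC models. Eighteen basic relations can be added to RCC11 while keeping a polynomial algorithm. Any set of these relations that exposes a hole is already as hard as the full language with Boolean terms.

Our proofs use complementation throughout. The classification of sets that contain only RCC8 remains to be done, and the three maximal classes of [11] indicate that it has more cases. We have also not classified relations of higher arity, or those members of a contact relation algebra that have no quantifier-free definition. For the latter, the complexity may depend on the model.

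## References

[1] B. Bennett, A. Isli, A. G. Cohn. When does a composition table provide a complete and tractable proof procedure for a relational constraint language? *IJCAI-97 Workshop on Spatial and Temporal Reasoning*, 1997.

[2] I. Düntsch. Relation algebras and their application in temporal and spatial reasoning. *Artificial Intelligence Review* 23 (2005), 315–357.

[3] I. Düntsch, G. Schmidt, M. Winter. A necessary relation algebra for mereotopology. *Studia Logica* 69 (2001), 381–409.

[4] M. Ghosh. *Region Connection Calculus: Composition Tables and Constraint Satisfaction Problems*. Thesis, Brock University.

[5] P. Gopalan, P. G. Kolaitis, E. Maneva, C. H. Papadimitriou. The connectivity of Boolean satisfiability: computational and structural dichotomies. *SIAM Journal on Computing* 38 (2009), 2330–2355.

[6] R. Kontchakov, I. Pratt-Hartmann, F. Wolter, M. Zakharyaschev. Spatial logics with connectedness predicates. *Logical Methods in Computer Science* 6(3), 2010. arXiv:1003.5399.

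[7] Y. Li, S. Li, M. Ying. Relational reasoning in the Region Connection Calculus. arXiv:cs/0505041, 2005.

[8] T. Mormann. Holes in the Region Connection Calculus. Preprint, 2001.

[9] B. Nebel. Computational properties of qualitative spatial reasoning: first results. *KI-95*, 1995.

[10] D. A. Randell, Z. Cui, A. G. Cohn. A spatial logic based on regions and connection. *KR-92*, 1992.

[11] J. Renz. Maximal tractable fragments of the Region Connection Calculus: a complete analysis. *IJCAI-99*, 1999.

[12] J. Renz, B. Nebel. On the complexity of qualitative spatial reasoning: a maximal tractable fragment of the Region Connection Calculus. *Artificial Intelligence* 108 (1999), 69–123.

[13] J. G. Stell. Boolean connection algebras: a new approach to the Region-Connection Calculus. *Artificial Intelligence* 122 (2000), 111–136.

[14] F. Wolter, M. Zakharyaschev. Spatial reasoning in RCC-8 with Boolean region terms. *ECAI 2000*, 2000.
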